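\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[compress]{cite}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newtheorem{definition}{\sc Definition}[section]

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\crk}{\operatorname{cr}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\comm}{\mathcal{C}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\im}{\mathrm{i}}

\newenvironment{proof}{{\it Proof:\ }}{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}

\title{\bf Under Strong Coupling, Decentralized LTI Disturbance Accommodation Needs an Informed Designer on Every Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear time-invariant (LTI) disturbance accommodation with limited model information is studied for networks of scalar, fully-actuated, discrete-time subsystems whose controllers need not measure their neighbors. Suppose that the controller is fully decentralized and that the couplings may be as large as a certain absolute constant. We prove that a finite cost for all plants requires every cycle of the plant graph to contain a designer who knows all the models on that cycle. For transitive design graphs and bounded plant sets of this kind, a finite competitive ratio is achievable if and only if every strongly connected subgraph contains such a designer. The least possible disclosure of models is then the cycle rank of the network. On a directed ring of $n$ subsystems, hiding one model from each designer limits the tolerable coupling to $1+O(\log n/n)$, which is asymptotically the small-gain bound. Finally, for arbitrary measurement patterns and unbounded couplings, local models suffice for a finite cost if and only if the unmeasured couplings form an acyclic graph.
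\end{abstract}

\section{Introduction}
Power networks, supply chains, and process plants are assembled from subsystems that often have different owners. Two kinds of information are scarce in such systems. A subcontroller measures only part of the state, and its designer knows only part of the model. Langbort and Delvenne~\cite{LD} used the competitive ratio to put a price on the second restriction. Farokhi, Langbort, and Johansson described the couplings, the measurements, and the available models by a plant graph, a control graph, and a design graph~\cite{FLJstatic}, and they extended this framework to dynamic disturbance accommodation~\cite{FLJ,FLJsiam}. For plant graphs with no sink and no isolated node, they showed that a deadbeat strategy minimizes the competitive ratio among designs from local models. These results assume that the control graph contains the plant graph. Each subcontroller can then cancel its incoming couplings, and missing models cost only a bounded factor. The assumption, adopted in~\cite{FLJ} as a first step, excludes fully decentralized control of any coupled plant.

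Without it, the first question is whether any design achieves a finite cost. When the global model is known, the answer is classical~\cite{WD,Davison}. With partial models, the usual approaches rely on weak coupling, on an acyclic interconnection~\cite{BL,Zheng}, or on sequential design, in which each loop is closed using information about the loops closed before it~\cite{DG,VT}. These give sufficient conditions. Converse results are known for the communication needed to compute an optimal controller~\cite{TL}, and for subcontrollers that must preserve stability in every previously stable environment~\cite{Ishizaki}. Our question is different because the designers cooperate. They agree on a strategy in advance, and they may use controllers of any order that depend arbitrarily on the known parameters.

We show that such cooperation cannot replace knowledge of a whole feedback loop. We keep the scalar fully-actuated subsystems and the LTI controllers of~\cite{FLJ}. Call a subsystem a \emph{leader} of a set that contains it if its designer knows all the models in that set. There are three main results.

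First, suppose that the controller is fully decentralized and that the cost is finite for all couplings of magnitude at most $\alpha$. If $\alpha$ exceeds an absolute constant, every cycle of the plant graph must have a leader (Theorem~\ref{tho:cycle}). The constant we obtain is very large, but for each $\alpha>1$ the conclusion holds for all sufficiently long cycles. The value one cannot be lowered (Corollary~\ref{cor:ring}).

Second, in the same setting, suppose that $\alpha$ exceeds this constant and that the design graph is transitive, so that models are passed on. A finite competitive ratio is then achievable exactly when every strongly connected subgraph has a leader (Theorem~\ref{tho:hier}). This is the information pattern of sequential design, which is therefore necessary as well as sufficient. The least number of other designers to whom some model must be disclosed is the cycle rank of Eggan~\cite{Eggan} (Corollary~\ref{cor:rank}).

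Third, for an arbitrary control graph and unbounded couplings, local models suffice for a finite cost exactly when every cycle of the plant graph contains a measured edge (Theorem~\ref{tho:local}).

The proofs interpret stability as the omission of a value by an analytic function. This viewpoint, and the use of Picard-type theorems with it, come from simultaneous stabilization~\cite{Blondel,Eremenko}. The new difficulty is that all the subcontrollers may change whenever one parameter changes, so that no fixed plant or controller is available to argue about. We show instead that the closed loops must share their zeros of the loop gain, and we count the shared points by an auxiliary function argument in the spirit of Bombieri and Pila~\cite{BP}. For entire functions, the scarcity of such shared points is a known phenomenon in value distribution theory; see, e.g.,~\cite{PW}. We need a uniform estimate on a disc and prove it directly.

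Section~\ref{sec:form} states the problem. Section~\ref{sec:prel} constructs a design strategy and proves the analytic estimate. Sections~\ref{sec:GK} and~\ref{sec:GC} treat the control graph and the design graph, respectively, and Section~\ref{sec:con} concludes.

\subsection{Notation}
The entries of a matrix $A$ are written $a_{ij}$, its $i^{\textrm{th}}$ row is $A_i$, and its largest singular value is $\overline{\sigma}(A)$. The $i^{\textrm{th}}$ unit vector is $e_i$, and $\im$ is the imaginary unit.

Transfer functions are written in the delay variable $\lambda=z^{-1}$, so a rational function is proper when it has no pole at $\lambda=0$. For a signal $x$, we put $\hat x=\sum_{k\geq0}x(k)\lambda^k$. The closed unit disc is $\disc$. A function is called holomorphic on $\disc$ if it is holomorphic in a neighborhood of $\disc$.

Graphs are directed, with vertices in $\{1,\dots,n\}$, and the edge $(j,i)$ points from $j$ to $i$. A cycle is directed and has at least two vertices, none of them repeated. A graph is totally disconnected if its only edges are self-loops, and symmetric if the reverse of each edge is an edge. The blocks of a symmetric graph are the maximal $2$-connected subgraphs and the bridges of the underlying undirected graph.

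\section{Mathematical Formulation} \label{sec:form}
\subsection{Plant Model}
Following~\cite{FLJ}, we consider
\begin{equation} \label{eqn:plant}
x(k+1)=Ax(k)+B(u(k)+w(k)),\qquad w(k+1)=Dw(k),
\end{equation}
with $x(k),u(k),w(k)\in\mathbb{R}^n$, $x(0)=x_0$, and $w(0)=w_0$. A plant graph $G_\p$ with edge set $E_\p$ and a number $\epsilon_b>0$ are given. The set $\p$ consists of all $P=(A,B,D,x_0,w_0)$ such that $a_{ij}=0$ for $(j,i)\notin E_\p$, the matrices $B$ and $D$ are diagonal, and $|b_{ii}|\geq\epsilon_b$. For $\alpha>0$, we also use the subset with bounded couplings and bounded disturbances,
$$
\p_\alpha=\{P\in\p \;|\; |a_{ij}|\leq\alpha \mbox{ and } |d_{ii}|\leq1 \mbox{ for all } i,j\}.
$$
The \emph{model} of subsystem $i$ is $(A_i,b_{ii},d_{ii})$.

\subsection{Controller}
A controller is a proper real rational matrix $K$, started from rest, so that $\hat u=K\hat x$. A control graph $G_\K$ with edge set $E_\K$, containing all self-loops, is given. The set $\K$ consists of the controllers with $k_{ij}=0$ for $(j,i)\notin E_\K$. Fully decentralized control corresponds to a totally disconnected $G_\K$.

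We assume no relation between $G_\K$ and $G_\p$. The \emph{unmeasured graph} $G_\U$ has the edge set $E_\p\setminus E_\K$, and hence no self-loops. The matrix $A^{\U}$ keeps the entries of $A$ that correspond to edges of $G_\U$ and is zero elsewhere.

\subsection{Control Design Methods}
A design graph $G_\comm$ with edge set $E_\comm$, containing all self-loops, is given. We say that $i$ \emph{knows} $j$ if $(j,i)\in E_\comm$. The set $\comm$ consists of the maps $\Gamma:(A,B,D)\mapsto K\in\K$ whose $i^{\textrm{th}}$ row depends only on the models known by $i$. Neither continuity of $\Gamma$ nor a bound on the controller order is required. The design graph is \emph{transitive} if $i$ knows $\ell$ whenever $i$ knows $j$ and $j$ knows $\ell$.

\begin{definition}\emph{(Leader)}
A leader of a subgraph is one of its vertices that knows all of its vertices. The design graph is hierarchical if every strongly connected subgraph of $G_\U$ has a leader.
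\end{definition}

\subsection{Performance Metrics}
The closed-loop cost is
$$
J_P(K)=\sum_{k=0}^\infty \left(\|x(k)\|^2+\|u(k)+w(k)\|^2\right).
$$
Let $K_C^*(P)$ be the centralized full-model controller constructed in~\cite[Section~3.1]{FLJ}. Its cost is finite. With $W=I+A^T(I+B^2)^{-1}A$ and $\xi=Bw_0-Dx_0$, the bound in~\cite[Lemma~3.2]{FLJ} reads
\begin{equation} \label{eqn:bench}
J_P(K_C^*(P))\geq x_0^TWx_0+\xi^T(W+B^{-2})\xi\geq\|x_0\|^2+\|\xi\|^2.
\end{equation}

\begin{definition}\emph{(Admissibility and Competitive Ratio)}
Let $\p'\subseteq\p$. A strategy $\Gamma$ is admissible on $\p'$ if $J_P(\Gamma(A,B,D))<\infty$ for all $P\in\p'$. Its competitive ratio on $\p'$ is
$$
r_{\p'}(\Gamma)=\sup_{P\in\p'}\frac{J_P(\Gamma(A,B,D))}{J_P(K_C^*(P))},
$$
where $0/0$ is read as one.
\end{definition}

The benchmark in~\cite{FLJ} is an optimal controller in $\K$, whose existence is assumed there. We use $K_C^*$ because it is defined for every control graph. Our negative results hold for either choice, since they produce a plant with infinite cost, while Lemma~\ref{lem:settle} gives every plant a controller in $\K$ with finite cost.

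\subsection{Problem Formulation}
We ask for which graphs $G_\p$, $G_\K$, and $G_\comm$ the set $\comm$ contains an admissible strategy, or one with a finite competitive ratio. We also ask how small the \emph{disclosure}
$$
\max_j\left|\{i\neq j\;|\;i\mbox{ knows }j\}\right|
$$
of such a design graph can be.

\section{Preliminary Results} \label{sec:prel}
We first introduce the strategy used for the positive results, and then the tools for the negative ones.

\subsection{Sequential Deadbeat Control Design Strategy}
Put $q_i=1-d_{ii}\lambda$, and let $p_i$ be real polynomials with $p_i(0)=1$. Define $K\in\K$ by
\begin{equation} \label{eqn:K}
k_{ii}=\frac{(1-a_{ii}\lambda)q_i-p_i}{b_{ii}\lambda q_i},\qquad
k_{ij}=-\frac{a_{ij}}{b_{ii}}\quad\mbox{for } (j,i)\in E_\K,\; j\neq i.
\end{equation}
The numerator of $k_{ii}$ vanishes at the origin, so $K$ is proper. With $\Lambda_p=\diag(p_i)$ and $\Lambda_q=\diag(q_i)$, we have $I-\lambda(A+BK)=\Lambda_q^{-1}\Lambda_p-\lambda A^{\U}$ and $\hat w=\Lambda_q^{-1}w_0$. Hence~(\ref{eqn:plant}) becomes
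\begin{equation} \label{eqn:R}
R\hat x=x_0+\lambda\xi,\qquad R=\Lambda_p-\lambda\Lambda_qA^{\U}.
\end{equation}
Since $u(k)+w(k)=B^{-1}(x(k+1)-Ax(k))$, we also have
\begin{equation} \label{eqn:cost}
J_P(K)\leq\left(1+\frac{(1+\overline{\sigma}(A))^2}{\epsilon_b^2}\right)\sum_{k=0}^\infty\|x(k)\|^2.
\end{equation}
We choose the $p_i$ so that every pivot in the Gaussian elimination of $R$ equals one. This is a deadbeat version of sequential loop closing~\cite{DG,VT}.

\begin{definition}
For a given numbering of the subsystems, define
\begin{equation} \label{eqn:rec}
t_{ij}=\lambda q_ia^{\U}_{ij}+\sum_{\ell<\min(i,j)}t_{i\ell}t_{\ell j}\quad(i\neq j),\qquad
p_i=1+\sum_{\ell<i}t_{i\ell}t_{\ell i},
\end{equation}
by recursion on $\min(i,j)$. The sequential deadbeat strategy $\Gamma^\Sigma$ is~(\ref{eqn:K}) with these $p_i$.
\end{definition}

When $G_\K$ contains $G_\p$, all $p_i$ equal one and $\Gamma^\Sigma$ is the deadbeat strategy of~\cite{FLJ}.

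\begin{lemma} \label{lem:settle}
For every $P\in\p$, the strategy $\Gamma^\Sigma$ brings $x$ and $u+w$ to zero in finite time. Moreover, $r_{\p_\alpha}(\Gamma^\Sigma)<\infty$ for every $\alpha>0$.
\end{lemma}

\begin{proof}
Let $T_-$ and $T_+$ be the strictly lower and strictly upper triangular matrices with entries $t_{ij}$. The recursion~(\ref{eqn:rec}) says that $R=(I-T_-)(I-T_+)$, so $\det R=1$. Thus $R^{-1}$ is a polynomial in $\lambda$ and in the entries of $A$ and $D$. By~(\ref{eqn:R}), $\hat x$ is a polynomial in $\lambda$, which proves the first claim. On $\p_\alpha$, the coefficients of $R^{-1}$ are bounded, so $\sum_k\|x(k)\|^2$ is at most a constant times $\|x_0\|^2+\|\xi\|^2$. Now use~(\ref{eqn:cost}) and~(\ref{eqn:bench}).
\end{proof}

\begin{lemma} \label{lem:order}
The subsystems can be numbered so that $\Gamma^\Sigma\in\comm$ in each of the following cases:
\newline(\textit{a}) The design graph is hierarchical.
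\newline(\textit{b}) $G_\U$ is symmetric and any two vertices in the same block of $G_\U$ know each other.
\end{lemma}

\begin{proof}
Apart from $p_i$, row $i$ of~(\ref{eqn:K}) uses only the model of $i$.

(\textit{a}) Assign the numbers $n,n-1,\dots,1$ in turn. At each step, take a strongly connected component of the subgraph of $G_\U$ induced by the unnumbered vertices, and give the next number to one of its leaders. Then $i$ knows its own component in the subgraph induced by $\{1,\dots,i\}$. Give each edge $(j,\ell)$ the weight $\lambda q_\ell a_{\ell j}$, which depends only on the model of $\ell$. By induction, $t_{ij}$ is a sum of products of weights along walks from $j$ to $i$ whose interior vertices are below $\min(i,j)$. Hence $p_i$ involves only closed walks through $i$ in $\{1,\dots,i\}$, and these stay in the component known by $i$.

(\textit{b}) Choose a root in each connected component, and number the vertices so that those farther from their root come first. Each block has a unique vertex nearest to the root, which we call its top. A vertex is a non-top member of at most one block. We claim that $t_{ij}=0$ unless $i$ and $j$ share a block, and that $t_{ij}$ then depends only on the models in that block. Consider a nonzero term $t_{i\ell}t_{\ell j}$ in~(\ref{eqn:rec}). By induction, $\ell$ shares a block with $i$ and a block with $j$. As $\ell<i,j$, it is the top of neither, so these blocks coincide. The claim follows because two vertices share at most one block. Thus $p_i$ depends only on the blocks containing $i$.
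\end{proof}

\subsection{Finite Cost and Omitted Values}
All the negative results use \emph{test plants}, by which we mean plants with $B=\epsilon_bI$, $D=0$, $w_0=0$, and $a_{ii}=0$ for all $i$. They therefore apply to stabilization alone.

\begin{lemma} \label{lem:zero}
Let $K$ give a test plant a finite cost for every $x_0$. Then the following statements hold:
\newline(\textit{a}) $\Phi=(I-\lambda(A+BK))^{-1}$ is holomorphic on $\disc$.
\newline(\textit{b}) Let $K$ be diagonal, and write $1-\epsilon_b\lambda k_{ii}=p_i/q_i$ with coprime polynomials satisfying $p_i(0)=q_i(0)=1$. Then the determinant of $R=\Lambda_p-\lambda\Lambda_qA$ has no zero in $\disc$.
\end{lemma}

\begin{proof}
The function $\hat x=\Phi x_0$ is rational and has square-summable coefficients, which gives~(\textit{a}). In~(\textit{b}), both $R^{-1}\Lambda_q=\Phi$ and $R^{-1}\Lambda_p=I+\lambda\Phi A$ are holomorphic on $\disc$. By coprimeness, $\Lambda_pY+\Lambda_qZ=I$ for some polynomial matrices $Y$ and $Z$. Hence $R^{-1}$ is holomorphic on $\disc$.
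\end{proof}

We use two classical results on holomorphic functions that omit the values $0$ and $1$. By Montel's theorem, a sequence of such functions on a domain has a subsequence that converges locally uniformly, either to a holomorphic function or to $\infty$. By Schottky's theorem in the form of Ahlfors~\cite{Ahlfors}, such a function $h$ on $|\lambda|<\rho$ with $|h(0)|=1$ satisfies
\begin{equation} \label{eqn:schottky}
\log|h(\lambda)|\leq 7\,\frac{\rho+|\lambda|}{\rho-|\lambda|}.
\end{equation}

A single function $F=c\lambda^L+\cdots$ can omit the value $1$ for arbitrarily large $c$, as $1-\exp(-c\lambda^L)$ shows. The next lemma says that a family of such functions cannot do so if it is built from factors that each miss one parameter. Let
$$
\mathcal{T}=\{2^{-s/10}\;|\;s=0,1,\dots,9\}\subset(1/2,1].
$$

\begin{lemma} \label{lem:main}
There is an absolute constant $C_0$ with the following property. Let $2\leq m\leq L$ be integers and let $c>0$. For each $t\in\mathcal{T}^m$, let $F_t$ be a function such that
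\newline(\textit{i}) $F_t$ is a product $\prod_jF_{j,t}$ of finitely many functions holomorphic on $\disc$, where for each $j$ the factor $F_{j,t}$ is independent of some coordinate of $t$;
\newline(\textit{ii}) $F_t(\lambda)=c\,t_1\cdots t_m\lambda^L+O(\lambda^{L+1})$ at the origin;
\newline(\textit{iii}) $F_t(\lambda)\neq1$ for all $\lambda\in\disc$.
\newline Then $c\leq C_0L^{49}$.
\end{lemma}

\begin{proof}
We may assume $c\geq1$. The letter $C$ denotes absolute constants. By~(\textit{iii}), the functions
$$
g_t=\frac{1}{2\pi\im}\log(1-F_t),\qquad g_t(0)=0,
$$
are holomorphic on $\disc$, and $g_t(\lambda)$ is an integer exactly when $F_t(\lambda)=0$. For $r\leq1$, put
$$
H(r)=\max\Big\{1,\ \max_t\max_{|\lambda|\leq r}|g_t(\lambda)|\Big\}<\infty.
$$
A \emph{line} is a set of ten indices in $\mathcal{T}^m$ that differ in only one coordinate. A point $\lambda$ is \emph{shared} by a line if all ten numbers $g_t(\lambda)$ are integers. By~(\textit{i}), a point where $g_t$ is an integer is shared by one of the $m$ lines through $t$.

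Fix $r\geq1/2$ and $\eta>0$ with $r+3\eta\leq1$, and write $H=H(r+3\eta)$.

\medskip\noindent\emph{Step 1: A line shares few points.} We show that a line shares at most
\begin{equation} \label{eqn:nu}
\nu=CLH^{6/7}\eta^{-3}
\end{equation}
points of the disc $|\lambda|\leq r+\eta$. Denote its functions by $g_0,\dots,g_9$, so that
$$
g_s=\kappa\,2^{-s/10}\lambda^L+O(\lambda^{L+1}),\qquad|\kappa|\geq 2^{-L}/(2\pi).
$$
Put
$$
N=\lceil6H^{1/4}\rceil,\qquad X=10NH\leq70H^{5/4},\qquad\delta=(8X)^{-1/3}\leq1/2.
$$
Fix $\lambda_0$ with $|\lambda_0|\leq r+\eta$. For $y\in\{0,\dots,N\}^{10}$, expand
$$
\sum_{s=0}^9y_sg_s(\lambda_0+\eta\zeta)=\sum_{j\geq0}\beta_j(y)\zeta^j.
$$
Cauchy's estimate gives $|\beta_j(y)|\leq X$. The points $(\delta\beta_1(y),\delta^2\beta_2(y))\in\mathbb{R}^4$ therefore lie in a box with two sides of length $X^{2/3}$ and two of length $X^{1/3}/2$. The number of cubes of side $1/12$ needed to cover this box is at most
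$$
(13X^{2/3})^2(7X^{1/3})^2=828100\,N^2H^2<6^8N^2H^2\leq N^{10}.
$$
So two different vectors give points in the same cube. Let $y\neq0$ now denote their difference, and put $\varphi=\sum_sy_sg_s$. We have $|y_s|\leq N$, and $|\varphi|\leq X$ on $|\lambda|\leq r+3\eta$. For $|\lambda-\lambda_0|\leq\delta\eta$,
$$
|\varphi(\lambda)-\varphi(\lambda_0)|\leq\frac{\sqrt2}{12}+\frac{\sqrt2}{12}+2X\delta^3<\frac12.
$$
At a shared point, $\varphi$ is an integer. Consequently, all shared points in this small disc are zeros of $\varphi-b$ for a single integer $b$ with $|b|\leq X$.

To count these zeros, we bound the first nonzero Taylor coefficient of $\varphi-b$ at the origin from below. If $b\neq0$, it is the constant term and has modulus at least one. If $b=0$, consider $\omega=2\sum_sy_s2^{-s/10}$. This is an algebraic integer of the field $\mathbb{Q}(2^{1/10})$, and it is nonzero because that field has degree ten. Its ten conjugates have modulus at most $20N$, and their product is a nonzero integer. Hence $|\omega|\geq(20N)^{-9}$, and the coefficient of $\lambda^L$ in $\varphi$ is $\kappa\omega/2\neq0$.

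In both cases, dividing $\varphi-b$ by $1$ or by $\lambda^L$ gives a holomorphic function $\psi$ with
$$
|\psi(0)|\geq\frac{2^{-L}(20N)^{-9}}{4\pi},\qquad\max_{|\lambda|=r+3\eta}|\psi(\lambda)|\leq2^{L+1}X.
$$
Since $\log((r+3\eta)/(r+2\eta))\geq\eta$, Jensen's formula shows that $\varphi-b$ has at most $C(L+\log H)/\eta$ distinct zeros in $|\lambda|\leq r+2\eta$. This bounds the number of shared points in one small disc. The disc $|\lambda|\leq r+\eta$ is covered by $C(\delta\eta)^{-2}\leq CH^{5/6}\eta^{-2}$ small discs centered in it. As $H^{5/6}(L+\log H)\leq CLH^{6/7}$, we obtain~(\ref{eqn:nu}).

\medskip\noindent\emph{Step 2: A function with few integer values is small.} By Step~1, each $g_t$ takes at most $m\nu$ integer values on $|\lambda|<r+\eta$. With $M=\lfloor m\nu\rfloor+1$, it therefore omits a whole residue class $b_0+M\mathbb{Z}$. The two functions $\exp(\pm2\pi\im(g_t-b_0)/M)$ omit $0$ and $1$ and have modulus one at the origin. By~(\ref{eqn:schottky}), $|\operatorname{Im}g_t|\leq CM/\eta$ on $|\lambda|\leq r+\eta/2$. Since $g_t(0)=0$, the Borel--Carath\'eodory inequality gives $|g_t|\leq CM/\eta^2$ on $|\lambda|\leq r$. Using $m\leq L$, we conclude that
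\begin{equation} \label{eqn:iter}
H(r)\leq CL^2\eta^{-5}H(r+3\eta)^{6/7}.
\end{equation}

\medskip\noindent\emph{Step 3: Iteration.} Let $r_j=1-2^{-j}/L$ for $j\geq0$. Applying~(\ref{eqn:iter}) with $\eta=2^{-j}/(6L)$ gives $H(r_j)\leq CL^7\,32^jH(r_{j+1})^{6/7}$. Since $H(r_j)\leq H(1)<\infty$, it follows that
$$
\log H(r_0)\leq\sum_{j\geq0}(6/7)^j\left(\log(CL^7)+j\log32\right)\leq49\log L+C.
$$
Finally, Cauchy's estimate for $t=(1,\dots,1)$ gives $c/(2\pi)\leq r_0^{-L}H(r_0)\leq4H(r_0)$.
\end{proof}

From now on, we fix the absolute constant
$$
\alpha_0=1+\sup_{L\geq2}\,(C_0L^{49})^{1/L}<\infty.
$$

\section{Control Graph Influence on Achievable Performance} \label{sec:GK}
In this section, each designer knows only its own model, as in the main results of~\cite{FLJ}. We determine which measurements are then needed.

\begin{theorem} \label{tho:local}
Let $G_\p$ and $G_\K$ be arbitrary, and let $G_\comm$ be totally disconnected. Then some $\Gamma\in\comm$ is admissible on $\p$ if and only if $G_\U$ has no cycle.
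\end{theorem}

\begin{proof}
If $G_\U$ has no cycle, every design graph is hierarchical, and Lemmas~\ref{lem:settle} and~\ref{lem:order} apply.

Conversely, suppose that $\Gamma$ is admissible on $\p$ and that $1\to2\to\cdots\to L\to1$ is a cycle of $G_\U$. Consider the test plants whose only nonzero couplings are $a_{1L}=\theta_1$ and $a_{i,i-1}=\theta_i$ for $2\leq i\leq L$. Put $M=I-\lambda(A+BK)$, where $K$ is produced by $\Gamma$. Row $i$ of $M$ depends only on $\theta_i$ for $i\leq L$, and the other rows are fixed. Because the edges of the cycle are unmeasured, $m_{1L}=-\theta_1\lambda$ and $m_{i,i-1}=-\theta_i\lambda$. By Lemma~\ref{lem:zero}, $\Phi=M^{-1}$ is holomorphic on $\disc$.

Let $\vartheta=(\theta_2,\dots,\theta_{L-1})$. Since $M=I+O(\lambda)$, its Schur complement onto the indices $\{1,L\}$ exists and agrees with the corresponding submatrix up to $O(\lambda^2)$. Write it as
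$$
\begin{bmatrix}\tilde\mu&0\\0&\mu\end{bmatrix}\begin{bmatrix}1&-f\\-g&1\end{bmatrix}.
$$
Here $f=\theta_1\lambda+O(\lambda^2)$ depends only on $(\theta_1,\vartheta)$, while $g=O(\lambda)$ and $\mu=1+O(\lambda)$ depend only on $(\vartheta,\theta_L)$. Inverting this matrix gives
\begin{equation} \label{eqn:fg}
\mu\phi_{1L}=\frac{f}{1-fg},\qquad g=\frac{\phi_{L1}}{\phi_{11}}.
\end{equation}

\medskip\noindent\emph{Step 1: For fixed $\vartheta$, at most two different functions $g$ occur.} Suppose that three values of $\theta_L$ give distinct functions $g_1,g_2,g_3$, with corresponding $\mu_1,\mu_2,\mu_3$. Choose an open disc $\Omega\subset\disc$ centered at the origin on which these six functions are holomorphic, and on which the differences of the $g_s$ vanish only at the origin. Let $f_N$ be the function $f$ for $\theta_1=N\in\mathbb{N}$, and put
$$
h_N=\frac{f_N}{1-f_Ng_1},\qquad\gamma_s=g_s-g_1\quad(s=2,3).
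$$
By~(\ref{eqn:fg}), both $h_N$ and $h_N/(1-h_N\gamma_s)=f_N/(1-f_Ng_s)$ are holomorphic on $\Omega$. Hence $1-h_N\gamma_s$ has no zero in $\Omega$. On $\Omega\setminus\{0\}$, the functions $(h_N-1/\gamma_2)/(1/\gamma_3-1/\gamma_2)$ are thus holomorphic and omit $0$ and $1$.

Fix a circle in $\Omega$ centered at the origin. By Montel's theorem, a subsequence of $h_N$ is either bounded on this circle or tends to $\infty$ uniformly on it. The first case contradicts $h_N'(0)=N$. In the second case, $1/(1-h_N\gamma_2)$ tends to zero on the circle while it equals one at the origin, which contradicts the maximum principle.

\medskip\noindent\emph{Step 2: On some box, $g$ does not depend on $\theta_L$.} Color each point $(\vartheta,\theta_L)\in\mathbb{N}^{L-1}$ according to whether $g(\vartheta,\theta_L)=g(\vartheta,1)$. By Step~1, points with the same $\vartheta$ and the same color have the same $g$. Every finite coloring of $\mathbb{N}^{L-1}$ has a monochromatic box $\prod_{i=2}^L\{\theta_i^0,\theta_i^1\}$ with $\theta_i^0\neq\theta_i^1$. To see this, restrict the first coordinate to a finite set with more elements than there are colors. For each choice of the other coordinates, two of these elements have the same color. Recolor that choice by this pair and its color, and use induction. We fix such a box and any value of $\theta_1$.

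\medskip\noindent\emph{Step 3: No such box exists.} Let $\Phi^0$ correspond to the corner $\theta^0$. For $2\leq i\leq L$ and $1\leq j\leq L$, put
$$
\Delta_i=M_i(\theta_i^0)-M_i(\theta_i^1),\qquad v_{ij}=\Delta_i\Phi^0e_j.
$$
Then $v_{i,i-1}=(\theta_i^1-\theta_i^0)\lambda+O(\lambda^2)$. So the graph that has an edge $(j,i)$ whenever $v_{ij}$ is not the zero function contains a path from $1$ to $L$. Let $1=i_0,i_1,\dots,i_s=L$ be a shortest one.

Let $M'$ be obtained from the corner $\theta^0$ by switching the coordinates $i_1,\dots,i_{s-1}$, and let $M''$ be obtained by switching $\theta_L$ as well. Write $\Phi'$ and $\Phi''$ for their inverses. Put $\hat x=\Phi'e_1$, $y_0=1$, and $y_j=\Delta_{i_j}\hat x$ for $1\leq j\leq s$. Then $\hat x=\Phi^0\sum_{\ell<s}y_\ell e_{i_\ell}$. As the path is shortest, $v_{i_ji_\ell}=0$ for $\ell<j-1$, and therefore
\begin{equation} \label{eqn:hess}
y_j=\sum_{\ell=j-1}^{s-1}v_{i_ji_\ell}\,y_\ell,\qquad1\leq j\leq s.
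\end{equation}
On the other hand, $M''\hat x=e_1-y_se_L$, so $\hat x=\Phi''e_1-y_s\Phi''e_L$. By Step~2, $M'$ and $M''$ have the same $g$. Thus~(\ref{eqn:fg}) gives
$$
0=\hat x_L\phi''_{11}-\hat x_1\phi''_{L1}=-y_s\left(\phi''_{11}\phi''_{LL}-\phi''_{1L}\phi''_{L1}\right).
$$
The last bracket equals one at the origin, so $y_s=0$. Since $v_{i_ji_{j-1}}\neq0$, using~(\ref{eqn:hess}) for $j=s,s-1,\dots,1$ gives $y_{s-1}=\cdots=y_0=0$. This contradicts $y_0=1$.
\end{proof}

\section{Design Graph Influence on Achievable Performance} \label{sec:GC}
We now fix the controller to be fully decentralized, so that $G_\U$ is $G_\p$ without its self-loops, and we let the design graph vary. For test plants, $p_i$, $q_i$, and $R$ are as in Lemma~\ref{lem:zero}(\textit{b}). The pair $(p_i,q_i)$ is determined by $k_{ii}$, so it depends only on the models known by $i$.

\subsection{Arbitrary Design Graphs}

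\begin{theorem} \label{tho:cycle}
Let $G_\K$ be totally disconnected, let $G_\comm$ be arbitrary, and let some $\Gamma\in\comm$ be admissible on $\p_\alpha$. If $G_\p$ has a cycle of length $L$ with no leader, then $\alpha^L\leq C_0L^{49}$. In particular, if $\alpha\geq\alpha_0$, every cycle of $G_\p$ has a leader.
\end{theorem}

\begin{proof}
Number the vertices of the cycle $1,\dots,L$. For $t\in[0,1]^L$, consider the test plant in which the edge of the cycle entering $i$ has the weight $\alpha t_i$ and all other couplings vanish. By Lemma~\ref{lem:zero}, the factor
\begin{equation} \label{eqn:chi}
\prod_{i=1}^Lp_i-\prod_{i=1}^L\alpha t_i\lambda q_i
\end{equation}
of $\det R$ has no zero in $\disc$. For each $i\leq L$, there is a vertex $\sigma(i)\neq i$ on the cycle that $i$ does not know. Setting $t_{\sigma(i)}=0$ leaves $p_i$ unchanged and removes the second product in~(\ref{eqn:chi}). Hence $p_i$ has no zero in $\disc$, for any $t$. It follows that
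$$
F_t=\prod_{i=1}^L\frac{\alpha t_i\lambda q_i}{p_i}=\alpha^Lt_1\cdots t_L\lambda^L+O(\lambda^{L+1})
$$
omits the value $1$ on $\disc$, and that its $i^{\textrm{th}}$ factor is holomorphic on $\disc$ and independent of $t_{\sigma(i)}$. Lemma~\ref{lem:main} applies with $m=L$ and $c=\alpha^L$.
\end{proof}

For long cycles, this bound on $\alpha$ is asymptotically exact.

\begin{corollary} \label{cor:ring}
Let $G_\p$ be a directed ring on $n\geq2$ vertices, possibly with self-loops, and let $G_\K$ be totally disconnected. Let $\alpha^*$ be the supremum of all $\alpha$ for which some $\Gamma\in\comm$ is admissible on $\p_\alpha$. If some designer knows all $n$ models, then $\alpha^*=\infty$. Otherwise,
$$
1\leq\alpha^*\leq(C_0n^{49})^{1/n}=1+O\left(\frac{\log n}{n}\right).
$$
\end{corollary}

\begin{proof}
In the first case, the design graph is hierarchical, and Lemmas~\ref{lem:settle} and~\ref{lem:order} apply. In the second case, the upper bound is Theorem~\ref{tho:cycle}. For $\alpha<1$, choose $\rho\in(0,1)$ with $2\alpha<1+\rho$, and use~(\ref{eqn:K}) with $q_i=1-d_{ii}\lambda$ and $p_i=1-\rho d_{ii}\lambda$. This strategy uses only local models. On $\disc$, we have $|q_i/p_i|\leq2/(1+\rho)$, and $\overline{\sigma}(A^{\U})\leq\alpha$. Hence $R=\Lambda_p(I-\lambda\Lambda_p^{-1}\Lambda_qA^{\U})$ is invertible on $\disc$, and the cost is finite by~(\ref{eqn:R}) and~(\ref{eqn:cost}).
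\end{proof}

Thus, on a long ring, designers who each know all but one of the models tolerate essentially the same coupling as designers who know only their own.

\subsection{Transitive Design Graphs}
For transitive design graphs, the obstruction extends from cycles to all strongly connected subgraphs, and it then matches Lemma~\ref{lem:order}.

\begin{theorem} \label{tho:hier}
Let $G_\K$ be totally disconnected and let $\alpha\geq\alpha_0$. Suppose that $G_\comm$ is transitive or that $G_\p$ is complete. Then the following statements are equivalent:
\newline(\textit{a}) The design graph is hierarchical.
\newline(\textit{b}) Some $\Gamma\in\comm$ brings $x$ and $u+w$ to zero in finite time for every $P\in\p$.
\newline(\textit{c}) Some $\Gamma\in\comm$ satisfies $r_{\p_\alpha}(\Gamma)<\infty$.
\newline(\textit{d}) Some $\Gamma\in\comm$ is admissible on $\p_\alpha$.
\end{theorem}

\begin{proof}
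By Lemmas~\ref{lem:settle} and~\ref{lem:order}, (\textit{a}) implies (\textit{b}) and (\textit{c}), and each of these implies~(\textit{d}). Assume~(\textit{d}). By Theorem~\ref{tho:cycle}, every cycle has a leader. If $G_\p$ is complete, every set of at least two vertices is the vertex set of a cycle, and (\textit{a}) follows. So let $G_\comm$ be transitive, and suppose that (\textit{a}) fails.

\medskip\noindent\emph{Step 1: Splitting a minimal subgraph.} Among the strongly connected subgraphs of $G_\U$ with no leader, let $G$ have the fewest edges. It is neither a single vertex nor a cycle. By the ear decomposition of strongly connected graphs~\cite{BG}, $G$ is the union of a strongly connected proper subgraph $G_0$ and an ear
$$
v\to i_1\to\cdots\to i_\ell\to v'.
$$
Here $v$ and $v'$ are vertices of $G_0$, possibly equal, and the interior vertices $i_1,\dots,i_\ell$ are distinct and lie outside $G_0$. By minimality, the set $\mathcal{E}$ of leaders of $G_0$ is nonempty, and hence $\ell\geq1$. The ear and a path from $v'$ to $v$ in $G_0$ form a cycle. Let $h$ be a leader of this cycle. Transitivity has two consequences.

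First, no vertex of $G_0$ knows $h$. Otherwise a leader of $G_0$ would know $h$, hence the whole ear, and would be a leader of $G$. In particular, $h$ is an interior vertex of the ear.

Second, no vertex of $G$ outside $\mathcal{E}$ knows a vertex of $\mathcal{E}$. A vertex of $G_0$ that did so would itself belong to $\mathcal{E}$, and an interior vertex that did so would make $h$ a leader of $G$. In particular, $v'\notin\mathcal{E}$, because $h$ knows $v'$.

\medskip\noindent\emph{Step 2: A product that omits one.} For $\theta,\theta'\in[0,1]$, consider the following test plant. The edge of $G$ entering $h$ has the weight $\alpha\theta$, the edges of $G$ entering vertices of $\mathcal{E}$ have the weight $\alpha\theta'$, the other edges of $G$ have the weight $\alpha$, and all remaining couplings vanish. By Step~1, the subcontrollers in the interior of the ear depend only on $\theta$, those in $\mathcal{E}$ depend only on $\theta'$, and the others in $G_0$ are fixed.

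Let $R_G$ and $R_0$ be the principal submatrices of $R$ on the vertices of $G$ and $G_0$. The determinant of $R_G$ is a factor of $\det R$, so it has no zero in $\disc$. Put
$$
p_\theta=\prod_{j=1}^\ell p_{i_j},\qquad q_\theta=\prod_{j=1}^\ell q_{i_j},\qquad T_{\theta'}=(R_0^{-1})_{vv'}\,q_{v'}.
$$
Removing the last edge of the ear changes $R_G$ by a matrix of rank one and makes it block triangular. The matrix determinant lemma then gives
$$
\det R_G=Y_{\theta,\theta'}\det R_0,\qquad Y_{\theta,\theta'}=p_\theta-\theta(\alpha\lambda)^{\ell+1}q_\theta T_{\theta'}.
$$
Taking $\theta=0$ shows that $\det R_0$, which does not depend on $\theta$, has no zero in $\disc$. Hence $T_{\theta'}$ and $Y_{\theta,\theta'}$ are holomorphic on $\disc$, and $Y_{\theta,\theta'}$ has no zero there. Therefore
\begin{equation} \label{eqn:ear}
1-\frac{Y_{\theta,\theta'}}{Y_{\theta,0}}=\frac{\theta(\alpha\lambda)^{\ell+1}q_\theta}{Y_{\theta,0}}\cdot\left(T_{\theta'}-T_0\right)
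\end{equation}
omits the value $1$ on $\disc$. Both factors on the right are holomorphic on $\disc$. The first depends only on $\theta$ and equals $\theta(\alpha\lambda)^{\ell+1}(1+O(\lambda))$. The second depends only on $\theta'$.

\medskip\noindent\emph{Step 3: The leading coefficient.} Expand $R_0^{-1}$ in a Neumann series at the origin. Then $T_{\theta'}$ is a sum over the walks from $v'$ to $v$ in $G_0$. A walk contributes a factor $\lambda a_{ij}$ for each use of an edge $(j,i)$, and a factor $q_i/p_i=1+O(\lambda)$ for each visit to a vertex $i$. The walks that avoid $\mathcal{E}$ contribute the same amount for all $\theta'$. Since $v'\notin\mathcal{E}$, each of the other walks carries one factor $\theta'$ per visit to $\mathcal{E}$. Such walks exist because $G_0$ is strongly connected. If $\ell'$ is their least length, then
$$
T_{\theta'}-T_0=\varpi(\theta')(\alpha\lambda)^{\ell'}+O(\lambda^{\ell'+1}),
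$$
where $\varpi$ is a nonzero polynomial with nonnegative integer coefficients and $\varpi(0)=0$. As $\varpi(1)\geq1$, we can fix for each $\tau\in\mathcal{T}$ a number $\theta'(\tau)\in[0,1]$ with $\varpi(\theta'(\tau))=\tau$.

For $t\in\mathcal{T}^2$, let $F_t$ be the function~(\ref{eqn:ear}) with $\theta=t_1$ and $\theta'=\theta'(t_2)$. Lemma~\ref{lem:main} applies with $m=2$, $L=\ell+1+\ell'$, and $c=\alpha^L$. It gives $\alpha^L\leq C_0L^{49}$, which contradicts $\alpha\geq\alpha_0$.
\end{proof}

Two examples show that neither transitivity nor decentralization can simply be dropped. Both use $q_i=1-d_{ii}\lambda$, and in both no designer knows all three models. On the chain $1\leftrightarrow2\leftrightarrow3$, the strategy $\Gamma^\Sigma$ has $p_1=1$, $p_2=1+\lambda^2q_1q_2a_{12}a_{21}$, and $p_3=1+\lambda^2q_2q_3a_{23}a_{32}$. It needs only that $2$ knows $1$ and that $3$ knows $2$. On the ring $1\to2\to3\to1$, suppose that $3$ knows $2$ and also measures $x_1$. Taking all $p_i=1$ in~(\ref{eqn:K}) and setting $k_{31}=-\lambda q_2a_{32}a_{21}/b_{33}$ makes the closed-loop determinant equal to one.

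\subsection{Amount of Model Information}
The cycle rank $\crk(G)$ of a graph without self-loops is defined recursively~\cite{Eggan,Gruber}. It is zero if $G$ has no cycle. It is $1+\min_v\crk(G-v)$ if $G$ is strongly connected and has at least two vertices. Otherwise, it is the maximum over the strongly connected components of $G$.

\begin{corollary} \label{cor:rank}
Let $G_\K$ be totally disconnected and let $\alpha\geq\alpha_0$. Among the transitive design graphs that allow a finite competitive ratio on $\p_\alpha$, the least disclosure equals $\crk(G_\U)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{tho:hier}, these design graphs are the transitive hierarchical ones. For the lower bound, we show by induction that each nonempty induced subgraph $G$ of $G_\U$ has a vertex known by at least $\crk(G)$ other vertices of $G$. If $\crk(G)\geq1$, take a strongly connected component $G'$ with $\crk(G')=\crk(G)$ and a leader $h$ of $G'$. Some vertex of $G'-h$ is known by at least $\crk(G'-h)\geq\crk(G)-1$ other vertices of $G'-h$, and also by $h$.

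For the upper bound, choose in each strongly connected component with at least two vertices a vertex that attains the minimum in the definition. Let it know this component, delete it, and repeat. Any two of the components that arise are nested or disjoint, so the resulting design graph is transitive. Each vertex is known by at most $\crk(G_\U)$ others. In a strongly connected subgraph with at least two vertices, the vertex chosen first is a leader.
\end{proof}

Since computing the cycle rank is NP-hard~\cite{Gruber}, so is finding this least disclosure. Our last result needs no transitivity, and for large networks it needs only $\alpha>1$.

\begin{corollary} \label{cor:mesh}
Let $G_\K$ be totally disconnected, let $G_\p$ be symmetric, and fix $\alpha>1$. Then the following statements hold:
\newline(\textit{a}) Let each designer know exactly the models within distance $\rho$ in $G_\p$, and let $\Delta$ be the largest distance between two vertices of the same block of $G_\U$. If $\rho\geq\Delta$, some $\Gamma\in\comm$ is admissible on $\p$. If $\rho<\Delta/2$, no $\Gamma\in\comm$ is admissible on $\p_\alpha$, provided that $\alpha\geq\alpha_0$ or that $\Delta$ exceeds a number depending only on $\alpha$.
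\newline(\textit{b}) If $G_\p$ is the $N\times N$ grid, the least disclosure of any design graph that allows an admissible strategy on $\p_\alpha$ is $\Theta(N)$ as $N\to\infty$.
\end{corollary}

\begin{proof}
(\textit{a}) The first claim follows from Lemmas~\ref{lem:settle} and~\ref{lem:order}(\textit{b}). For the second, two vertices of a block at distance $\Delta$ lie on a common cycle, which has length at least $2\Delta$. Under either proviso, Theorem~\ref{tho:cycle} requires this cycle to have a leader. A leader is within distance $\rho$ of both vertices, so $\Delta\leq2\rho$.

(\textit{b}) Deleting the middle row and column recursively, as in nested dissection~\cite{George}, gives $\crk(G_\U)\leq4N$. The construction in Corollary~\ref{cor:rank} then gives the upper bound.

For the lower bound, delete any set of at most $N/2-1$ vertices, where $N\geq4$. At least $N/2+1$ rows and as many columns remain intact. Take a largest even number of intact rows. Traverse them in alternating directions between the second and the last intact columns, and close the path along the first intact column. This gives a cycle with at least $N^2/4$ vertices that avoids the deleted set. For large $N$, it has a leader by Theorem~\ref{tho:cycle}. Deleting these leaders one after another, we find $\lfloor N/2\rfloor$ distinct designers who each know at least $N^2/4$ models. Hence some model is known by at least $\lfloor N/2\rfloor/4$ designers.
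\end{proof}

Radial and meshed networks thus behave differently. On a tree, the models of the immediate neighbors suffice for all coupling strengths. On a large $2$-connected network with $\alpha>1$, the radius of model information must be at least half the diameter.

\section{Conclusions} \label{sec:con}
We examined LTI disturbance accommodation with limited model information when some couplings are not measured. Missing models can then make a finite cost impossible. We found the exact condition for local models with any control graph and unbounded couplings, and for fully decentralized control with any transitive design graph and sufficiently strong couplings. For fully decentralized control and strong couplings, a leader on every cycle is necessary whatever the design graph.

The exact condition for three arbitrary graphs remains open, and so does the best value of $\alpha_0$. Our negative results do not cover adaptive controllers, such as those of~\cite{FJ}, or time-varying ones, and time invariance does matter. On the two-vertex test plant, the locally designed laws $u_1=\sigma(k)a_{12}x_1/\epsilon_b$ and $u_2=\sigma(k)a_{21}x_2/\epsilon_b$, with $\sigma(k)$ repeating the values $1,0,-1$, give $x(3)=0$. We do not know whether such periodic designs exist on every plant graph.

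\end{document}
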